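# Safe Context Points: Bounding the Variance of Function-Space Laplace Approximations at Every Input

Claude

*Autonomous unpublished manuscript*

## Abstract

FSP-Laplace equips a neural network with a Gaussian process (GP) prior by evaluating that prior on finitely many context points. At these points the predictive variance is at most the prior variance. Elsewhere it can be arbitrarily large, and covering a high-dimensional input space is infeasible. We ask how many context points enforce the bound at *every* input, and give an answer that depends on neither the kernel nor the input dimension. More precisely, if the Jacobian features span a space of dimension $r$, then $4r$ well-chosen points suffice. To bound the joint covariance of every batch of $s$ inputs, $4rs$ points suffice and $(2r-1)s$ can be necessary. The bound is exact on finite input spaces. On infinite ones it holds up to an arbitrarily small error that does not affect the number of points. If data or weight decay supply additional precision, $r$ can be replaced, up to a constant, by the number of directions in which the GP prior still matters. We also give a distribution-free guarantee for random context points and a polynomial-time selection algorithm. These results extend volumetric spanners from independent to arbitrarily correlated observations.

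## 1 Introduction

The linearized Laplace approximation turns a trained neural network into a Bayesian linear model whose features are the columns of its Jacobian [9]. Priors on the weights of this model are hard to interpret. Cinquin et al. [4] therefore proposed FSP-Laplace, which derives the prior precision from the reproducing kernel Hilbert space (RKHS) norm of a GP. This norm is intractable and is estimated on a set of context points. The estimate is a lower bound, so it can inflate the predictive variance.

**The need for guarantees away from the context points.** Conditioning a Gaussian model never increases its variance. Algorithm 2 of [4] uses this as a safeguard against numerical error: it discards eigenvalues until the predictive variance at each context point is below the prior variance. With exact linear algebra this test always passes, yet the variance can still explode at other inputs. For a single feature $g$, a single context point $c$, a unit-variance prior and no data, the predictive variance at $x$ is $g(x)^2/g(c)^2$. The usual remedy is to spread many context points over the input space, which suggests a cost exponential in the input dimension.

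This paper shows that covering the input space is unnecessary when the context points are chosen after training. Our results are as follows.

1. A number of context points linear in the rank of the Jacobian keeps the predictive variance below the prior variance at all inputs, for any kernel. The statement extends to batches of inputs and to the GP posterior.
2. With $m$ i.i.d. context points, the bound fails at a fresh input from the same distribution with probability at most $2r/(m+1)$.
3. A polynomial-time algorithm attains the bound up to a factor $1+\varepsilon$ with $O(r\log(2/\varepsilon))$ points.
4. The linear bound is optimal up to a small constant, whereas context points chosen independently of the network may have to be exponentially many.

## 2 Preliminaries: FSP-Laplace with finitely many context points

Consider a trained network with input set $\mathbb X$, $d'$ outputs, $p$ weights and Jacobian $J(x)\in\mathbb R^{d'\times p}$. Write $g_w=J(\cdot)w$. The GP prior has covariance function $K$ and RKHS $\mathbb H$. Throughout, we assume that kernel Gram matrices are invertible and that every $g_w$ lies in $\mathbb H$ (Appendix A.1).

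The exact prior precision $M$ of FSP-Laplace, denoted $\Sigma_{w^\star}^\dagger$ in [4], is defined by $w^\top Mw=\|g_w\|^2$. Its rank $r$ is the dimension of the span of the Jacobian features. A finite context set $C\subset\mathbb X$ gives the estimate
$$M_C=J(C)^\top K(C,C)^{-1}J(C),\qquad M_\emptyset=0 .$$
Let $\mathbb H_C\subset\mathbb H$ be spanned by the kernel sections at $C$, and let $P_C$ be the orthogonal projection onto it. Then
$$w^\top M_Cw=\|P_Cg_w\|^2=\min\{\|h\|^2: h\in\mathbb H,\ h=g_w\text{ on }C\}. \tag{2.1}$$
Hence $M_C$ increases with $C$ in the positive semidefinite order, and $M_C\preceq M$.

**The predictive covariance.** Let $\Lambda_0\succeq0$ collect all other contributions to the precision. In [4] this is the generalized Gauss–Newton matrix of the training data. It may also include weight decay, and $\Lambda_0=0$ gives the induced prior. The predictive covariance on a finite batch $B\subset\mathbb X$ is
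$$V_C(B)=J(B)\,\Lambda_C^\dagger\,J(B)^\top,\qquad \Lambda_C=\Lambda_0+M_C .$$
We write $V(B)$ for the ideal covariance, with $M$ in place of $M_C$. We study these matrices without the low-rank truncations used in the implementation of [4].

## 3 Safe context points for FSP-Laplace

Section 3.1 bounds the number of context points that are needed. Section 3.2 discusses how to find them.

### 3.1 Bounding the variance at every input

The pseudoinverse assigns zero variance to directions that $\Lambda_C$ does not see, so an upper bound on $V_C$ alone could be met by discarding features. The following definition excludes this.

**Definition 1 (Safe context set).** Let $\varepsilon\ge0$. A context set $C$ is *$\varepsilon$-safe* on a batch $B$ if $M_B\preceq(1+\varepsilon)\Lambda_C$. It is *safe* on $B$ if this holds with $\varepsilon=0$.

By the Schur complement criterion, $C$ is $\varepsilon$-safe on $B$ exactly when the rows of $J(B)$ lie in the image of $\Lambda_C$ and $V_C(B)\preceq(1+\varepsilon)K(B,B)$. Since $\Lambda_C\preceq\Lambda_0+M$, we then have
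$$V(B)\preceq V_C(B)\preceq(1+\varepsilon)K(B,B). \tag{3.1}$$
Every context set is safe on its own subsets. The difficulty is to be safe on all batches at once.

For $\gamma\in[0,1)$, let $r_\gamma$ be the number of positive eigenvalues of $M-\gamma\Lambda_0$. It counts the directions in which the GP prior supplies more than $\gamma$ times as much precision as everything else. In particular, $r_\gamma\le r_0=r$. Put
$$c_\gamma=\frac{2(1+\gamma)(2-\gamma)}{(1-\gamma)^2},\qquad\text{so that }c_0=4\text{ and }c_{1/2}=18 .$$

**Theorem 1.** *Let $s\in\mathbb N$, $\gamma\in[0,1)$ and $\varepsilon>0$. There is a context set $C$ with*
$$|C|\le c_\gamma\,r_\gamma\,s$$
*that is $\varepsilon$-safe on every batch of at most $s$ inputs. If $\mathbb X$ is finite, this also holds with $\varepsilon=0$. In particular, $4rs$ points always suffice.*

The bound $4rs$ involves neither $\varepsilon$, the size of $\mathbb X$, nor the smoothness or conditioning of $K$. The case $\gamma>0$ is useful for overparameterized networks. With weight decay $\Lambda_0\succeq\alpha I$ and $s=1$, it requires at most 18 points for each eigenvalue of $M$ above $\alpha/2$, however many weights there are.

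For $\Lambda_0=0$ and finite $\mathbb X$, the conclusion reads $M_C\succeq M_B$ for all $|B|\le s$. Thus one fixed set of $4rs$ points estimates the RKHS norm of every $g_w$ at least as well as the best $s$ points for that particular $w$.

The proof in Appendix A.2 has three steps. We first observe every input with artificial independent noise, and use Brouwer's theorem to tune the noise until the predictive variance matches the prior variance wherever an observation carries weight. For $\gamma=0$, a trace inequality then shows that this noisy design has only about $2r$ degrees of freedom. Finally, a barrier argument replaces it by $4r$ noise-free observations with no loss of precision.

**Comparison with the GP posterior.** Suppose that $\Lambda_0=J(X)^\top WJ(X)$, where $X$ contains the $n$ training inputs and $W\succeq0$ is the Hessian of the negative log-likelihood in the outputs. Let $K_{\mathbb D}$ be the posterior covariance of the GP under a Gaussian likelihood with precision $W$ at $X$.

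**Corollary 2.** *For all $s\in\mathbb N$ and $\varepsilon>0$, some $C$ with $|C|\le n+4rs$ satisfies*
$$V(B)\preceq V_C(B)\preceq(1+\varepsilon)K_{\mathbb D}(B,B)\qquad\text{whenever }|B|\le s .$$
*If $\mathbb X$ is finite, this also holds with $\varepsilon=0$.*

### 3.2 Algorithmic considerations

**Sampling context points.** Context points are often drawn from unlabeled data. They are then safe on most inputs from the same distribution.

**Proposition 3.** *Let $x_0,\dots,x_m$ be i.i.d. from any distribution on $\mathbb X$, and let $C=\{x_1,\dots,x_m\}$. For every $\gamma\in[0,1)$,*
$$\mathrm P\big(C\text{ is not safe on }\{x_0\}\big)\le\frac{2r_\gamma}{(1-\gamma)(m+1)} .$$

**Selecting context points from a finite pool.** The proof of Theorem 1 does not give an efficient algorithm. For scalar outputs and $s=1$, Algorithm 1 comes within a logarithmic factor of its bound. We first remove redundant weights so that $p=r$.

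A *volumetric spanner* of a family of vectors is a subfamily that represents each member with a coefficient vector of Euclidean norm at most one [8]. For finitely many vectors spanning a space of dimension $q$, local search finds one of size at most $3q$ in polynomial time [2, Theorem 3.6].

> **Algorithm 1: Selection of context points**
>
> **Cover**$\big((u_x)_{x\in\mathbb X},\,G\big)$:
> 1. Let $D$ index a volumetric spanner of the vectors $u_x$, computed as in [2].
> 2. While some $x$ has $u_x^\top G(D)^\dagger u_x>2$, add $x$ to $D$.
> 3. Return $D$.
>
> **Select**$(\varepsilon)$:
> 1. Set $C\leftarrow$ Cover with $u_x=J(x)^\top/\sqrt{K(x,x)}$ and $G(D)=M_D$.
> 2. Repeat $\lceil\log_2(1/\varepsilon)\rceil$ times: define $G(D)=M_C^{-1}-M_{C\cup D}^{-1}$, factor $G(\{x\})=u_xu_x^\top$, and set $C\leftarrow C\cup\text{Cover}((u_x),G)$.
> 3. Return $C$.

**Proposition 4.** *Let $\mathbb X$ be finite, $d'=1$ and $0<\varepsilon\le1$. Algorithm 1 returns at most $7r\lceil\log_2(2/\varepsilon)\rceil$ points that are $\varepsilon$-safe on every single input. It uses a number of arithmetic operations polynomial in $|\mathbb X|$, $p$ and $\log(2/\varepsilon)$.*

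## 4 Examples and lower bounds

We now examine which parts of these results can be improved. Here $d'=1$, and $\Lambda_0=0$ unless stated otherwise.

**Dependence on the rank and the batch size.** A set that is $\varepsilon$-safe on every input must have $\operatorname{rank}J(C)=r$. For $s=1$, the bound $4r$ is therefore within a factor of four of optimal on every instance. The product $rs$ is also unavoidable.

**Proposition 5.** *For all $r,s\ge1$, there is an instance of rank $r$ with $|\mathbb X|=(2r-1)s$ in which only $C=\mathbb X$ is safe on all batches of size $s$.*

**Context points must depend on the network.** Let $\mathbb X=\{-1,1\}^d$ and fix any kernel. Consider the single neuron $a\,\sigma(u^\top x+b)$ with logistic activation $\sigma$. Suppose that $C$ omits $x_*$, and set $u=tx_*$ and $b=t(1-d)$. As $t\to\infty$, the Jacobian feature belonging to $a$ tends to one at $x_*$ and to zero at every other input. By (2.1), for any fixed $\varepsilon$, the set $C$ is eventually not $\varepsilon$-safe on $\{x_*\}$. A context set that works for all weights must thus contain all $2^d$ inputs. Once the weights are known, $4(d+2)$ points suffice.

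**The sampling rate.** Let $m+1\ge r$. Take a white-noise kernel on $r+1$ inputs, with the indicators of the first $r$ inputs as features. Give each of these $r$ inputs probability $1/(m+1)$. The failure probability in Proposition 3 is
$$\frac r{m+1}\Big(1-\frac1{m+1}\Big)^m\ge\frac{r}{e(m+1)} .$$

**The excluded endpoints.** On infinite input sets, $\varepsilon=0$ can be impossible. For $\mathbb X=(1,2]$, $K(x,x')=\min(x,x')$ and $J\equiv1$, we have $M_C=1/\min C$, so no finite set is safe everywhere.

The threshold $\gamma<1$ is needed as well. On $N$ inputs, take $K=J=I$ and $\Lambda_0=I-\mathbf 1\mathbf 1^\top/N$. Then $M-\Lambda_0$ has one positive eigenvalue. However, $(\Lambda_C)_{xx}<1=(M_{\{x\}})_{xx}$ for every $x\notin C$, so all $N$ inputs are required.

## 5 Related work

**Context points and inducing points.** Function-space methods for neural networks commonly take context points from a box, the training data or auxiliary datasets [4, 14, 16]. Bounds on the number of inducing points in sparse GPs aim at approximating the whole posterior and depend on the spectrum of the kernel [3]. Our requirement (3.1) is different, and admits a bound that is uniform over kernels.

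**Volumetric spanners and norm discretization.** For white noise, $d'=s=1$ and $\Lambda_0=0$, a set that is safe everywhere is exactly a volumetric spanner of the rows of $J$. This is a discrete counterpart of the Kiefer–Wolfowitz theorem [10]. Hazan and Karnin [8] proved that $O(r)$ points suffice, and the exchange argument of Bhaskara et al. [2] gives $2r-1$. These proofs use the fact that $M_C$ is a sum of one fixed term per point, which fails under correlation.

For general kernels, the strongest earlier bound we know follows from sup-norm discretization. Krieg et al. [11] bound the supremum of every function in an $r$-dimensional space by $O(\sqrt r)$ times its maximum on $2r$ fixed points. Applied to $g_w(x)/\sqrt{K(x,x)}$, this gives $V_C(x)\le O(r)K(x,x)$. A constant factor by that route can require exponentially many points, as linear functions on a sphere show. Theorem 1 reduces the factor from $O(r)$ to one with $4r$ points.

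**Optimal design with correlated errors.** The matrix $M_C$ is the information matrix of linear regression with error covariance $K$. In this language, Theorem 1 says that $4r$ observations estimate the regression function at every site of a finite design space at least as accurately as a direct observation there. The work of Sacks and Ylvisaker [15] and Dette et al. [5] concerns asymptotically optimal designs for particular classes of kernels. The device of artificial, or virtual, noise is due to Pázman and Müller; see Pázman et al. [12], who use it for a convex relaxation. We choose this noise by a fixed-point condition instead.

**Proof techniques.** Lemma A.1 is the barrier argument of Batson et al. [1], in essentially the principal-submatrix form of Ravichandran [13, Proposition 3.4]. The leave-one-out step in Proposition 3 is the sampling lemma of Gärtner and Welzl [7]. The determinant potential in Proposition 4 is standard in greedy design [6].

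## 6 Conclusion

A number of context points linear in the rank of the Jacobian keeps FSP-Laplace below its prior variance at every input, for any kernel and any input dimension. The guarantee places the covariance between its ideal value and the prior. It does not assert that $M_C$ is close to $M$, and it does not cover Lanczos truncation. For large networks without weight decay, the rank itself may be prohibitive. Two questions remain open: the optimal constant, which asymptotically lies between two and four, and whether $O(r)$ exactly safe points can be found in polynomial time.

## Appendix A: Theory

### A.1 Assumptions and their applicability

**Assumption A.1.** $K(B,B)$ is invertible for every finite set $B\subset\mathbb X$.

This is needed to define $M_C$. It holds for Matérn and squared-exponential kernels.

**Assumption A.2.** $g_w\in\mathbb H$ for all $w\in\mathbb R^p$.

This is needed to define the exact precision $M$, and it follows from Assumption A.1 when $\mathbb X$ is finite. In Proposition 3 we also take $J$ and $K$ to be measurable.

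### A.2 Proofs

For a positive definite quadratic form $Q$ on a finite-dimensional space, the *Gaussian with precision $Q$* has density proportional to $e^{-Q/2}$. Under it, a linear functional $\lambda$ satisfies
$$\operatorname{Var}(\lambda)=\sup_{v\ne0}\lambda(v)^2/Q(v). \tag{A.1}$$
We write $|\cdot|$ for Euclidean norms and $[N]=\{1,\dots,N\}$.

**Lemma A.1.** *Let $R$ be a quadratic form on a finite-dimensional space $\mathcal V$, and let $z:\mathcal V\to\mathbb R^N$ be linear. Suppose that $R+|z|^2$ is positive definite and that $\mathbb E|z|^2<\phi$ under the Gaussian with this precision. For every integer $m\ge0$, there is $\mathcal I\subset[N]$ with $|\mathcal I|\le m$ such that*
$$R\ge\Big(\frac{m+1}{\phi}-1\Big)|z|^2\quad\text{on }\mathcal V_{\mathcal I}=\{v:z_i(v)=0\text{ for all }i\in\mathcal I\}.$$

*Proof.* Put $Q_j=R+(1-j/\phi)|z|^2$. We show by induction on $j$ that some $\mathcal I$ with $|\mathcal I|\le j$ has two properties: $Q_j$ is positive definite on $\mathcal V_{\mathcal I}$, and the covariance $\Gamma$ of $z$ under the corresponding Gaussian on $\mathcal V_{\mathcal I}$ has trace less than $\phi$. The case $j=0$ is the hypothesis.

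Suppose this holds for $j$. By (A.1), $|z|^2\le\lambda_{\max}(\Gamma)Q_j$ on $\mathcal V_{\mathcal I}$. Since $\lambda_{\max}(\Gamma)<\phi$, the form $Q_{j+1}$ is positive definite on $\mathcal V_{\mathcal I}$. For $j=m$, this gives the assertion of the lemma.

To continue the induction, let $\Gamma'$ be the covariance of $z$ for the precision $Q_{j+1}$ on $\mathcal V_{\mathcal I}$. Then $\Gamma=\Gamma'(I+\Gamma'/\phi)^{-1}$. If $\Gamma'=0$, keep $\mathcal I$. Otherwise let $\lambda_k$ be the eigenvalues of $\Gamma'$, and put $\rho=\operatorname{tr}\Gamma'$ and $\sigma=\operatorname{tr}(\Gamma'^2)/\rho$. Jensen's inequality with weights $\lambda_k/\rho$ gives
$$\phi>\sum_k\frac{\lambda_k}{1+\lambda_k/\phi}\ge\frac{\rho}{1+\sigma/\phi},$$
so $\rho-\sigma<\phi$. By averaging, some $i$ with $\Gamma'_{ii}>0$ has $(\Gamma'^2)_{ii}/\Gamma'_{ii}\ge\sigma$. Adding $i$ to $\mathcal I$ conditions the Gaussian on $z_i=0$. This lowers the trace of the covariance by $(\Gamma'^2)_{ii}/\Gamma'_{ii}$, and hence to less than $\phi$. ∎

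For the next two lemmas, fix $\gamma\in[0,1)$, a finite-dimensional subspace $T\subset\mathbb H$ and unit vectors $\varphi_1,\dots,\varphi_N\in\mathbb H$. Write $Lh=(\langle\varphi_i,h\rangle)_{i\in[N]}$. We say that $\mathcal I\subset[N]$ *controls* $i$ if
$$|\langle\varphi_i,\,g+\gamma(g-h)\rangle|\le\|h\| \tag{A.2}$$
for all $g\in T$ and $h\in\mathbb H$ such that $L(g-h)$ vanishes on $\mathcal I$.

**Lemma A.2.** *Some $\mathcal I$ with $|\mathcal I|\le c_\gamma\dim T$ controls every $i\in[N]$.*

*Proof.* Let $q=\dim LT\le\dim T$. If $q=0$, the empty set works. Otherwise, let the columns of $F\in\mathbb R^{N\times q}$ be a basis of $LT$. Let the rows of $\Xi$ be the coordinates of the $\varphi_i$ in an orthonormal basis of their span. These rows have norm one.

For $g\in T$ and $h\in\mathbb H$, we can write $Lg=F\beta$ and $Lh=\Xi\omega$ with $|\omega|\le\|h\|$. On the space $\mathcal V$ of all pairs $(\beta,\omega)$, define
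$$y=F\beta,\qquad z=F\beta-\Xi\omega .$$
It suffices to find $\mathcal I$ with $|\mathcal I|\le c_\gamma q$ such that $|y_i+\gamma z_i|\le|\omega|$ on $\mathcal V_{\mathcal I}$ for all $i$.

*Step 1: choosing the artificial noise.* For $\mu\in(0,\infty)^N$, the form
$$Q=|\omega|^2+\sum_i\mu_iz_i^2$$
is positive definite, because $F$ is injective. In Steps 1 and 2, all moments refer to the Gaussian with precision $Q$. Define
$$\psi_i(\mu)=(1-\gamma)\operatorname{Var}(y_i)+\gamma\operatorname{Var}(y_i+z_i),$$
which is continuous in $\mu$. By (A.1), $\operatorname{Var}((\Xi\omega)_i)\le1$ and $\operatorname{Var}(z_i)\le1/\mu_i$. Since $y=\Xi\omega+z$, it follows that $\psi_i(\mu)\le(1+2\mu_i^{-1/2})^2$.

Fix $\delta\in(0,1)$. Map $\mu\in[\delta,\delta^{-2}]^N$ to the vector with coordinates $\mu_i+\psi_i(\mu)-1$, each clipped to $[\delta,\delta^{-2}]$. By Brouwer's theorem this map has a fixed point $\mu$, which we use from now on. At this point $\psi_i\le1$ unless $\mu_i=\delta^{-2}$, and $\psi_i\ge1$ unless $\mu_i=\delta$. Consequently,
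$$\psi_i\le(1+2\delta)^2\ \text{ for all }i,\qquad\sum_i\mu_i(1-\psi_i)\le N\delta. \tag{A.3}$$

*Step 2: bounding the degrees of freedom.* A hat denotes multiplication of row $i$ by $\sqrt{\mu_i}$, so that $Q=|\omega|^2+|\hat z|^2$. Put
$$A=(I+\hat\Xi\hat\Xi^\top)^{-1},\qquad S=(\hat F^\top A\hat F)^{-1},\qquad\eta=\omega-\hat\Xi^\top A\hat F\beta .$$
Completing the square in $\omega$ gives
$$Q=\beta^\top S^{-1}\beta+R,\qquad R=\eta^\top(I+\hat\Xi^\top\hat\Xi)\eta,\qquad\hat z=A\hat F\beta-\hat\Xi\eta. \tag{A.4}$$
Thus $\beta$ and $\eta$ are independent, $\operatorname{Cov}(\beta)=S$, and $\operatorname{Cov}(\hat\Xi\eta)=I-A$.

Let $U$ be the $q$-dimensional image of $A\hat F$, let $\Pi$ be the orthogonal projection onto $U^\perp$, and set
$$\tau=\mathbb E|\Pi\hat z|^2=\operatorname{tr}\big(\Pi(I-A)\big).$$
We claim that
$$\mathbb E\langle\hat y,\hat z\rangle=q,\qquad\mathbb E|\hat z|^2\le q+\tau,\qquad\sum_i\mu_i-\mathbb E|\hat y|^2\ge\tau-q. \tag{A.5}$$
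The first quantity equals $\operatorname{tr}(\hat F^\top A\hat FS)=q$. For the second, $Q\ge|\hat z|^2$ implies $\operatorname{Cov}(\hat z)\preceq I$, so the component of $\hat z$ in $U$ contributes at most $q$.

The third quantity is the trace of $\Delta=\hat\Xi\hat\Xi^\top-\hat FS\hat F^\top$. The matrix $I+\Delta=A^{-1}-\hat FS\hat F^\top$ is positive semidefinite, because $A^{1/2}\hat FS\hat F^\top A^{1/2}$ is an orthogonal projection. It vanishes on $U$, so $U$ contributes $-q$ to $\operatorname{tr}\Delta$. For $u\in U^\perp$ we have $\hat F^\top Au=0$, and hence $(I+\Delta)Au=u$. Therefore
$$0\le(u-Au)^\top(I+\Delta)(u-Au)=u^\top\Delta u-u^\top(I-A)u .$$
So $U^\perp$ contributes at least $\tau$ to $\operatorname{tr}\Delta$, which proves (A.5).

By the definition of $\psi_i$,
$$\sum_i\mu_i\psi_i=\mathbb E|\hat y|^2+2\gamma\,\mathbb E\langle\hat y,\hat z\rangle+\gamma\,\mathbb E|\hat z|^2 .$$
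Combining (A.3) and (A.5) yields $N\delta\ge\tau-q-2\gamma q-\gamma(q+\tau)$, that is,
$$q+\tau\le\frac{2(1+\gamma)q+N\delta}{1-\gamma}. \tag{A.6}$$

*Step 3: removing the noise.* Let $m=\lfloor c_\gamma q\rfloor$ and $\phi=(m+1)(1-\gamma)/(2-\gamma)$. Then $\phi>2(1+\gamma)q/(1-\gamma)$. By (A.6), $q+\tau<\phi$ for all sufficiently small $\delta$.

We apply Lemma A.1 to $R$ and $\hat z$. By (A.4), $\zeta=(I-\Pi)\hat z\in U$ and $\eta$ are coordinates on $\mathcal V$, and
$$R+|\hat z|^2=|\zeta|^2+R(\eta)+|\Pi\hat\Xi\eta|^2 .$$
This form is positive definite. Under the Gaussian with this precision, $\zeta$ is standard normal on $U$, and the covariance of $\eta$ is at most its covariance in Step 2. The expectation of $|\hat z|^2$ is therefore at most $q+\tau<\phi$.

Lemma A.1 provides $\mathcal I$ with $|\mathcal I|\le m$ such that $|\hat z|^2\le(1-\gamma)R$ on $\mathcal V_{\mathcal I}$. On this subspace,
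$$|\omega|^2=Q-|\hat z|^2\ge Q-(1-\gamma)R=(1-\gamma)\beta^\top S^{-1}\beta+\gamma Q .$$
With variances again taken under the precision $Q$, two applications of Cauchy–Schwarz and (A.3) give, on $\mathcal V_{\mathcal I}$,
$$\begin{aligned}|y_i+\gamma z_i|&\le(1-\gamma)|y_i|+\gamma|y_i+z_i|\\&\le(1-\gamma)\sqrt{\operatorname{Var}(y_i)\,\beta^\top S^{-1}\beta}+\gamma\sqrt{\operatorname{Var}(y_i+z_i)\,Q}\\&\le\sqrt{\psi_i}\,|\omega|\le(1+2\delta)|\omega| .\end{aligned}$$
There are finitely many subsets of $[N]$, so one of them occurs along a sequence $\delta\to0$. The subspace $\mathcal V_{\mathcal I}$ does not depend on $\mu$, and the claim follows. ∎

**Lemma A.3.** *If $N\ge1$ and no index $i$ is controlled by $[N]\setminus\{i\}$, then $N<2\dim T/(1-\gamma)$.*

*Proof.* Let $\mathbb H_1=L^{-1}(LT)$ and $\mathbb H_0=\mathbb H_1^\perp$, so that $LT\cap L\mathbb H_0=\{0\}$. Fix $i$. By hypothesis, there are $g\in T$, $h\in\mathbb H$ and $t\in\mathbb R$ with
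$$L(g-h)=te_i,\qquad|\langle\varphi_i,h\rangle+(1+\gamma)t|>\|h\| .$$
Then $t\neq0$, and we rescale to $t=1$. Split $h=h_0+h_1$ along $\mathbb H_0\oplus\mathbb H_1$. Since $\|h_0\pm h_1\|=\|h\|$, we have $|\langle\varphi_i,h_0\rangle|+|\langle\varphi_i,h_1\rangle|\le\|h\|$. Hence $|\langle\varphi_i,h_0\rangle+1+\gamma|>|\langle\varphi_i,h_0\rangle|$, which means
$$\langle\varphi_i,h_0\rangle>-(1+\gamma)/2 .$$

Moreover, $e_i=L(g-h_1)-Lh_0\in LT\oplus L\mathbb H_0$. As $i$ was arbitrary, this direct sum is $\mathbb R^N$. The projection onto $LT$ along $L\mathbb H_0$ maps $e_i$ to $e_i+Lh_0$, so each of its diagonal entries exceeds $(1-\gamma)/2$. Its trace is $\dim LT\le\dim T$, which gives the bound. ∎

**Lemma A.4.** *For each $\gamma\in[0,1)$, there is a subspace $T\subset\mathbb H$ with $\dim T\le r_\gamma$ and the following property. Let $C$ be finite and let $\varphi\in\mathbb H$ be a unit vector. If $|\langle\varphi,g+\gamma(g-h)\rangle|\le\|h\|$ for all $g\in T$ and $h\in\mathbb H$ that agree on $C$, then*
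$$\langle\varphi,g_w\rangle^2\le w^\top\Lambda_Cw\qquad\text{for all }w\in\mathbb R^p .$$

*Proof.* The positive semidefinite forms $M$ and $\Lambda_0$ are diagonal in a common basis. Let $\mathcal W_1$ be spanned by the basis vectors on which $M-\gamma\Lambda_0$ is positive, and $\mathcal W_2$ by the others. By Sylvester's law of inertia, $\dim\mathcal W_1=r_\gamma$. Put $T=\{g_w:w\in\mathcal W_1\}$.

Split $w=w_1+w_2$ accordingly, and set $g=g_{w_1}$, $u=g_{w_2}$ and $v=P_Cg_w$. Then
$$\|u\|^2\le\gamma\,w^\top\Lambda_0w,\qquad\|v\|^2=w^\top M_Cw .$$
The function $h=v-u$ agrees with $g$ on $C$, and $(1+\gamma)g_w=g+\gamma(g-h)+\gamma v+u$. The hypothesis gives
$$(1+\gamma)|\langle\varphi,g_w\rangle|\le\|v-u\|+\|\gamma v+u\| .$$
If $\gamma=0$, then $u=0$ and we are done. Otherwise, by Cauchy–Schwarz, the square of the right-hand side is at most
$$(1+\gamma)\big(\|v-u\|^2+\gamma^{-1}\|\gamma v+u\|^2\big)=(1+\gamma)^2\big(\|v\|^2+\gamma^{-1}\|u\|^2\big)\le(1+\gamma)^2\,w^\top\Lambda_Cw .\qquad∎$$

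**Proof of Theorem 1.** Let $\Phi$ be the set of unit vectors that lie in $\mathbb H_B$ for some batch with $|B|\le s$. By (2.1),
$$\|w\|_*^2:=\sup_{|B|\le s}w^\top M_Bw=\sup_{\varphi\in\Phi}\langle\varphi,g_w\rangle^2\le w^\top Mw .$$
Thus $\|\cdot\|_*$ is a seminorm on $\mathbb R^p$. Its unit sphere is compact modulo its null space. We can therefore choose finitely many unit vectors $\varphi_i\in\mathbb H_{B_i}$, with $|B_i|\le s$, such that
$$\|w\|_*^2\le(1+\varepsilon)\max_i\langle\varphi_i,g_w\rangle^2\qquad\text{for all }w .$$

Take $T$ from Lemma A.4 and $\mathcal I$ from Lemma A.2, and put $C=\bigcup_{j\in\mathcal I}B_j$. Then $|C|\le c_\gamma r_\gamma s$. If $g\in T$ and $h\in\mathbb H$ agree on $C$, then $g-h\perp\varphi_j$ for all $j\in\mathcal I$, so (A.2) holds for every $i$. Lemma A.4 now gives $\|w\|_*^2\le(1+\varepsilon)w^\top\Lambda_Cw$, as required.

If $\mathbb X$ is finite, one set $C$ occurs along a sequence $\varepsilon\to0$, and this set is safe on all the batches. ∎

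**Proof of Corollary 2.** The kernel $K_{\mathbb D}$ reproduces $\mathbb H$ under the equivalent norm $\|h\|_{\mathbb D}^2=\|h\|^2+h(X)^\top Wh(X)$, so it satisfies both assumptions. Denote its matrices (2.1) by $M^{\mathbb D}_C$. Apply Theorem 1 to $K_{\mathbb D}$, with $\gamma=0$ and no additional precision, to obtain a set $C'$ of size at most $4rs$. Put $C=C'\cup X$.

Every $h$ that agrees with $g_w$ on $C$ has $h(X)^\top Wh(X)=w^\top\Lambda_0w$. By (2.1),
$$\Lambda_C=M_C^{\mathbb D}\succeq M_{C'}^{\mathbb D}\succeq(1+\varepsilon)^{-1}M_B^{\mathbb D}\qquad\text{for }|B|\le s .$$
The claim follows as in (3.1). ∎

**Proof of Proposition 3.** Call $i\in\{0,\dots,m\}$ *exposed* if $C_i=\{x_j:j\neq i\}$ is not safe on $\{x_i\}$. For each exposed $i$, (2.1) gives a unit vector $\varphi_i\in\mathbb H_{\{x_i\}}$ and some $w$ with $\langle\varphi_i,g_w\rangle^2>w^\top\Lambda_{C_i}w$.

Take $T$ from Lemma A.4. By that lemma, (A.2) fails for some $g\in T$ and $h\in\mathbb H$ that agree on $C_i$. Their difference is orthogonal to all the other $\varphi_j$. Hence no exposed index is controlled by the other exposed indices. By Lemma A.3, at most $2r_\gamma/(1-\gamma)$ indices are exposed. By symmetry, each of the $m+1$ indices is exposed with the same probability, and the bound follows. ∎

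**Proof of Proposition 4.** We first analyze Cover. Suppose that $G(D)\succeq0$ increases with $D$ and that $G(D)\succeq u_xu_x^\top$ for $x\in D$. Let the $u_x$ span a space $\mathcal U$ of dimension $q\le r$, and let $D_0$ be the initial spanner. If $q=0$, there is nothing to add.

For $D\supset D_0$ we have $\mathcal U\subset\operatorname{im}G(D)$. The form $u\mapsto u^\top G(D)^\dagger u$ on $\mathcal U$ therefore decreases with $D$, and it is at most one at $u_x$ for $x\in D$. Choose coordinates on $\mathcal U$ in which $\sum_{x\in D_0}u_xu_x^\top=I$, and let $S_D$ be the matrix of this form. The spanner property gives $|u_x|\le1$ for all $x$. Also,
$$\operatorname{tr}S_{D_0}=\sum_{x\in D_0}u_x^\top S_{D_0}u_x\le3q,\qquad\text{so}\qquad\det(I+S_{D_0})\le4^q .$$

When $x$ is added, $I+S_D$ decreases in the positive semidefinite order, and its value at $u_x$ is multiplied by at most $(|u_x|^2+1)/(|u_x|^2+2)\le2/3$. Its determinant is then also multiplied by at most $2/3$. The determinant stays at least one, so there are at most $q\log4/\log(3/2)<4q$ additions. Thus Cover returns at most $7r$ points, and they satisfy $2G(D)\succeq u_xu_x^\top$ for every $x$.

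We may take $\Lambda_0=0$, since additional precision preserves $\varepsilon$-safety. After the first call, $M_C$ is invertible and $V_C(x)\le2K(x,x)$ for all $x$. In each later call, $G$ is positive semidefinite and increasing. Moreover, $G(\{x\})$ has rank at most one, because $P_{C\cup\{x\}}-P_C$ does. The returned set $D$ therefore satisfies
$$M_{C\cup D}^{-1}\preceq\tfrac12\big(M_C^{-1}+M_{C\cup\{x\}}^{-1}\big)\qquad\text{for all }x .$$
Since $V_{C\cup\{x\}}(x)\le K(x,x)$, this implies
$$V_{C\cup D}(x)-K(x,x)\le\tfrac12\big(V_C(x)-K(x,x)\big).$$
After $\lceil\log_2(1/\varepsilon)\rceil$ such calls, $V_C(x)\le(1+\varepsilon)K(x,x)$ for all $x$. Each call consists of one spanner computation and polynomially many matrix operations. ∎

**Proof of Proposition 5.** Choose an equal-norm tight frame $a_1,\dots,a_{2r-1}\in\mathbb R^r$, so that
$$\sum_ia_ia_i^\top=I,\qquad|a_i|^2=\ell:=\frac r{2r-1}>\frac12 .$$
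For example, take the rows of the matrix whose columns are $\lfloor r/2\rfloor$ sine–cosine pairs from the orthonormal real Fourier basis of $\mathbb R^{2r-1}$, together with the constant vector if $r$ is odd.

Let $\mathbb X=[2r-1]\times[s]$ and $J(i,j)=a_i^\top$, which is the Jacobian of a linear model. Let $K$ be block diagonal, with block $I_s-(1-\kappa)\mathbf 1\mathbf 1^\top/s$ on each $B_i=\{i\}\times[s]$, where $0<\kappa<1$. Any $j$ points from $B_i$ contribute $t_ja_ia_i^\top$ to $M_C$, where
$$t_j=\frac{j}{1-(1-\kappa)j/s}.$$
These numbers increase with $j$. They satisfy $t_s=s/\kappa$ and $t_j\le s^2$ for $j<s$. If $C$ omits a point of $B_i$, then
$$a_i^\top M_Ca_i\le t_s(\ell-\ell^2)+s^2\ell^2,\qquad a_i^\top M_{B_i}a_i=t_s\ell^2 .$$
Since $\ell-\ell^2<\ell^2$, the first quantity is smaller than the second for sufficiently small $\kappa$. Hence $C$ is not safe on $B_i$. ∎
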